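\documentclass{article}

\usepackage{amsthm, amssymb, amsmath}

\newtheorem{thm}{Theorem}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}

\newcommand{\gns}{\mathrm{GNS}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cK}{\mathcal{K}}
\DeclareMathOperator{\E}{E}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\avg}{Avg}

\title{The Most Noise-Sensitive Polynomial Threshold Functions in Gaussian Space}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\section{Introduction}

We determine which degree-$d$ polynomial threshold function is the most sensitive to Gaussian noise, for every noise rate $\epsilon$ below a threshold depending only on $d$. In every dimension the maximizer is unique up to rotation and sign. It is a function of one variable, and it changes sign across $d$ parallel hyperplanes spaced about $2\sqrt{\epsilon\log(1/\epsilon)}$ apart. We also identify the polynomials of maximal Gaussian surface area, and prove a dimension-free stability theorem for them.

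Both quantities control the running time of agnostic learning algorithms (see \cite{KOS,PSW}). The problem of minimizing them at a given volume is well understood: halfspaces are optimal \cite{Borell}, and nearly optimal sets are close to halfspaces \cite{MN}. Our results are counterparts of these facts for the problem of maximizing them at a given degree.

The closest earlier work is that of Kane \cite{Kane}. Writing $\cos\theta=1-\epsilon$, he bounded the noise sensitivity by $d\theta/\pi$ and the surface area by $d/\sqrt{2\pi}$. To our knowledge the first bound has not been improved for small $\epsilon$. Products of distinct linear forms attain the second bound, and attain the first to leading order. They turn out not to be the most sensitive functions. For example, $x_1\cdots x_d$ falls short of $d\theta/\pi$ by an amount of order $\theta^2$, while the true maximum falls short by an amount of order $\theta^3\log(1/\theta)$.

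On the hypercube, Gotsman and Linial \cite{GL} conjectured that average sensitivity is maximized by $d$ parallel cuts through the middle layers. The resulting order of growth $O(d\sqrt n)$ is established in the recent preprint \cite{OpenAI}, but the exact conjecture is false \cite{Chapman,KMW}. Our main theorem shows that for small Gaussian noise, parallel cuts near the middle are exactly optimal.

\subsection{Basic Definitions}

Fix $d\geq2$, and let $p$ be a nonzero polynomial on $\R^n$ of degree at most $d$. Let $X,Y$ be independent standard Gaussian vectors, and put $X_\phi=X\cos\phi+Y\sin\phi$. The noise sensitivity of the threshold function $\sgn p$ is
$$
\gns_\epsilon(p):=\Pr\big(p(X_0)p(X_\theta)<0\big),\qquad \theta:=\arccos(1-\epsilon).
$$
Its surface area $\Gamma(p)$ is the integral of the Gaussian density over the hypersurface across which $p$ changes sign. We write $\|p\|_2^2=\E p(X)^2$.

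We use Kane's argument in the form of an identity. For a nonzero real trigonometric polynomial $Q$ of degree at most $d$, let $N(Q)$ be its number of sign changes in a period, and $N_\phi(Q)$ the number in $[\phi,\phi+\theta]$. Let $\avg$ denote the average over $\phi\in[0,2\pi]$. The \emph{deficit} of $Q$ is
\begin{equation}\label{deficit}
\begin{split}
D(Q)&:=\frac{d\theta}{\pi}-\avg \mathbf 1_{Q(\phi)Q(\phi+\theta)<0}\\
&\phantom{:}=\frac{\theta}{2\pi}\big(2d-N(Q)\big)+2\avg\big\lfloor N_\phi(Q)/2\big\rfloor .
\end{split}
\end{equation}
Zeros will be counted with multiplicity. Since $Q$ has at most $2d$ complex zeros modulo $2\pi$, we have $D(Q)\geq0$. Since $N(Q)$ is even, for $0\leq\lambda<1$ we also have
\begin{equation}\label{bad}
D(Q)\geq\frac{(1-\lambda)\theta}{\pi}\quad
\begin{array}{l}\text{if $Q$ has a non-real zero, or two}\\ \text{zeros at distance at most $\lambda\theta$.}\end{array}
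\end{equation}
Taking $Q(\phi)=p(X_\phi)$, rotation invariance and the area formula give, as in \cite{Kane},
\begin{equation}\label{crofton}
D(p):=\frac{d\theta}{\pi}-\gns_\epsilon(p)=\E D(Q),\qquad \Gamma(p)=\frac{\E N(Q)}{2\sqrt{2\pi}}.
\end{equation}

If $V$ is a scalar or vector-valued polynomial of degree at most $m$ in Gaussian variables, then hypercontractivity and the Paley--Zygmund inequality (see \cite{OD}) give
\begin{equation}\label{pz}
\Pr\big(|V|^2\geq\tfrac12\E|V|^2\big)\geq \tfrac14\, 9^{-m}.
\end{equation}
Throughout, $c$ and $C$ denote positive constants that do not depend on $\theta$ or on the dimension.

\subsection{Statement of Results}

\begin{thm}\label{nsthm}
There is an $\epsilon_d>0$ such that for each $0<\epsilon<\epsilon_d$ there are numbers $t_1^*<\dots<t_d^*$, symmetric about $0$, with the following property. For every $n$ and every nonzero polynomial $p$ on $\R^n$ of degree at most $d$,
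$$
\gns_\epsilon(p)\leq M_d(\epsilon):=\gns_\epsilon\Big(\prod_{j=1}^d(x_1-t_j^*)\Big).
$$
Equality holds if and only if $p$ is a scalar multiple of $\prod_j(\langle e,x\rangle-t_j^*)$ for a unit vector $e$. As $\epsilon\to0$,
\begin{align*}
t_j^*&=\big(2j-d-1+o(1)\big)\sqrt{\epsilon\log(1/\epsilon)},\\
M_d(\epsilon)&=\frac{d\sqrt{2\epsilon}}{\pi}\left(1-\Big(\frac{d^2-1}{6}+o(1)\Big)\epsilon\log\frac1\epsilon\right).
\end{align*}
\end{thm}

The vector $t^*$ minimizes the explicit function \eqref{Delta} below over a box on which that function is strictly convex. For $d=2$ this gives the slab $|x_1|\leq t$, where
$$
\Phi\big(t\tan(\theta/2)\big)+\Phi\big(t\cot(\theta/2)\big)=3/2
$$
and $\Phi$ is the normal distribution function.

\begin{thm}\label{sathm}
We have $\Gamma(p)=d/\sqrt{2\pi}$ if and only if $p$ is a product of $d$ pairwise non-proportional homogeneous linear forms. Moreover, for each $\eta>0$ there is a $\kappa>0$, depending only on $d$ and $\eta$, such that if $\Gamma(p)\geq d/\sqrt{2\pi}-\kappa$ then
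$$
\|p-\ell_1\cdots\ell_d\|_2\leq\eta\|p\|_2
$$
for some homogeneous linear forms $\ell_1,\dots,\ell_d$.
\end{thm}

We prove Theorem \ref{nsthm} in Section 2. The last step uses Theorem \ref{sathm}, which is proved independently in Section 3. Section 4 describes what remains open.

\section{Proof of the Noise Sensitivity Theorem}

We first optimize the positions of $d$ parallel hyperplanes. We then show that the result is optimal in a finite-dimensional problem about curves on a cylinder. Finally we write the deficit of a nearly optimal $p$, in any dimension, as an average of deficits of such curves. Put
$$
L=\log(1/\theta),\qquad \delta=\theta\sqrt L,\qquad \tau=(2j-d-1)_{j=1}^d .
$$
Note that $|\tau|^2=d(d^2-1)/3$ and $\langle\tau,u\rangle=\sum_{i<j}(u_j-u_i)$. The \emph{gaps} of a vector $u\in\R^d$ are the numbers $u_{j+1}-u_j$.

\subsection{Parallel Hyperplanes}

For $t_1<\dots<t_d$, let $\Delta(t)$ be the deficit of $\prod_j(x_1-t_j)$. Let $U_\eta$ be the box $\{t:\|t-\delta\tau\|_\infty\leq\eta\delta\}$.

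\begin{lem}\label{onedim}
For small $\theta$, the function $\Delta$ has a unique minimizer $t^*$ on $U_{1/10}$. It is symmetric about $0$, and
$$
t^*=\delta(\tau+o(1)),\qquad \Delta^*:=\Delta(t^*)=(1+o(1))\frac{\theta\delta^2|\tau|^2}{2\pi}.
$$
There is a $c>0$, depending only on $d$, such that if $0<\eta\leq1/10$, $\theta$ is small in terms of $d$ and $\eta$, and $t^*+v\in U_\eta$, then
\begin{equation}\label{growth}
\Delta(t^*+v)-\Delta^*\geq c\theta\Big(|v|^2+\frac1\eta\sum_{j<d}(v_{j+1}-v_j)^2\Big).
\end{equation}
\end{lem}

\begin{proof}
Let $\xi,\xi'$ be standard normal variables with correlation $\cos\theta$. Let $K$ be their joint density, and let $J(a,b)=\Pr(\xi<a,\ \xi'>b)$. The indices $j$ for which $t_j$ lies between $\xi$ and $\xi'$ are consecutive. The square of the sum of $(-1)^j$ over these indices is therefore $1$ if their number is odd, and $0$ otherwise. Expanding the square gives
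\begin{equation}\label{Delta}
\Delta(t)=\sum_j h(t_j)+4\sum_{i<j}(-1)^{j-i-1}J(t_i,t_j),\qquad h(a):=\frac\theta\pi-2J(a,a).
\end{equation}
Here $h(0)=0$ and $h'(a)=2\Phi'(a)\big(2\Phi(a\tan(\theta/2))-1\big)$. Thus $h'(0)=0$, and $h''(a)\sim\theta/\pi$ for $a=O(\delta)$.

Suppose that $a,b=O(\delta)$ and $s:=b-a\geq\delta$. The formula for $K$ and the normal tail asymptotics give, uniformly,
\begin{equation}\label{Kest}
K\sim\frac{e^{-s^2/2\theta^2}}{2\pi\theta},\qquad J_a\sim-J_b\sim\frac{\theta^2K}{s},
\end{equation}
where subscripts denote partial derivatives. Direct differentiation gives
$$
J_{ab}=-K,\qquad J_{aa}=K\cos\theta-aJ_a,\qquad J_{bb}=K\cos\theta-bJ_b .
$$
We also have
\begin{equation}\label{Jest}
\theta^{1+s^2/2\delta^2+o(1)}\leq J\leq C\theta^{1+s^2/2\delta^2}.
\end{equation}
For the lower bound, integrate $K$ over $[a-\theta,a]\times[b,b+\theta]$. For the upper bound, condition on $\xi'-\xi$ to get $J\leq C\E(\xi'-\xi-s)_+$.

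On $U_{1/10}$, the terms of \eqref{Delta} with $j-i\geq2$ have $s\geq3.8\delta$. They are thus $O(\theta^6)$, as are their first two derivatives. Hence
$$
\Delta(t)=(1+o(1))\frac{\theta|t|^2}{2\pi}+4\sum_{j<d}J(t_j,t_{j+1}).
$$
At $t=\delta\tau$ the last sum is $O(\theta^3)=o(\theta\delta^2)$. So any minimizer $t^*$ has $|t^*|\leq(1+o(1))\delta|\tau|$, and by \eqref{Jest} its gaps are at least $(2-o(1))\delta$. Since $\tau$ is the unique shortest vector with gaps at least $2$, the asymptotics of $t^*$ and $\Delta^*$ follow.

Write $K_j(t)=K(t_j,t_{j+1})$. On $U_{1/10}$ we have $K_j=O(1)$, so the formulas above give
\begin{equation}\label{hess}
\nabla^2\Delta(t)[v,v]=(1+o(1))\frac\theta\pi|v|^2+4\sum_{j<d}K_j(t)(v_{j+1}-v_j)^2 .
\end{equation}
Thus $\Delta$ is strictly convex there. The minimizer is therefore unique, and hence symmetric.

Put $f_j=J_a(t_j^*,t_{j+1}^*)$ and $f_0=0$. For $j<d$, the equation $\partial_j\Delta(t^*)=0$ reads
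$$
4f_j=4(1+o(1))f_{j-1}-\frac{\theta\delta}{\pi}(\tau_j+o(1)).
$$
By induction $4f_j\sim j(d-j)\theta\delta/\pi$, so $K_j(t^*)\geq c\theta L$ by \eqref{Kest}. Now let $t^*+v\in U_\eta$. For small $\theta$, the gaps of $v$ are at most $3\eta\delta$ in absolute value. As $\lambda$ runs from $0$ to $1/(\eta L)$, each gap of $t^*+\lambda v$ changes by at most $3\delta/L$, and the exponent in \eqref{Kest} changes by $O(1)$. So $K_j(t^*+\lambda v)\geq c\theta L$ throughout this range. Substituting \eqref{hess} into
$$
\Delta(t^*+v)-\Delta^*=\int_0^1(1-\lambda)\nabla^2\Delta(t^*+\lambda v)[v,v]\,d\lambda
$$
proves \eqref{growth}.
\end{proof}

\subsection{Curves on a Cylinder}

Let $\cP$ be the finite-dimensional affine space of functions
$$
P(\phi,y)=y^d+a_1y^{d-1}+a_2(\phi)y^{d-2}+\dots+a_d(\phi),
$$
where $a_j$ is a real trigonometric polynomial of degree at most $j$ and $a_1$ is constant. We use the Euclidean norm $\|\cdot\|$ on coefficients. For $w\in\R^2$ put
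$$
y_w(\phi)=w_1\cos\phi+w_2\sin\phi,\qquad Q_w(\phi)=P(\phi,y_w(\phi)).
$$
Then $Q_w$ has degree at most $d$, and it vanishes identically for at most $d$ values of $w$. Define $D(P)=\E D(Q_w)$, where $w$ is a standard Gaussian vector.

The key estimate says that keeping the sheets of the curve $P=0$ apart forces a loss of sign changes.

\begin{lem}\label{area}
Suppose that $P\in\cP$ has real roots $u_1(\phi)<\dots<u_d(\phi)$ for every $\phi$, with gaps at least $2\kappa>0$. Let $\mu=-a_1/d$ be their mean, and let $R=\max_{j,\phi}|u_j(\phi)|$. Then
$$
D(P)\geq\frac{\theta}{2\pi}e^{-R^2/2}\big(d\mu^2+\kappa\avg\langle\tau,u\rangle\big).
$$
\end{lem}

\begin{proof}
Parametrize the pairs $(\phi,w)$ with $y_w(\phi)=u_j(\phi)$ by $\phi$ and $W=y_w'(\phi)$. Then $|w|^2=u_j^2+W^2$, and the map $(\phi,W)\mapsto w$ has Jacobian $|W-u_j'|$. By the area formula,
\begin{align*}
\int_{|w|\leq R}N(Q_w)\,dw&\leq\sum_j\int_0^{2\pi}\int_{W^2\leq R^2-u_j^2}|W-u_j'|\,dW\,d\phi\\
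&\leq2\pi\avg\big(dR^2-|u|^2+|u'|^2\big).
\end{align*}
We have $2d-N(Q_w)\geq0$, and the density of $w$ is at least $e^{-R^2/2}/2\pi$ on this disc. So \eqref{deficit} gives
$$
D(P)\geq\frac\theta{2\pi}e^{-R^2/2}\avg\big(|u|^2-|u'|^2\big).
$$
Subtracting $\mu$ from all the roots keeps $P$ in $\cP$, lowers $|u|^2$ by $d\mu^2$, and preserves $u'$ and $\langle\tau,u\rangle$. It therefore suffices to prove
\begin{equation}\label{wirt}
\avg\big(|u|^2-|u'|^2\big)\geq\kappa\avg\langle\tau,u\rangle .
\end{equation}

We first show that the $u_j(\phi)$ are the eigenvalues of a Hermitian matrix of the form
$$
H(\phi)=A+Be^{i\phi}+B^*e^{-i\phi}.
$$
Representations of this kind are known (see \cite{Hanselka}), and we follow the factorization method of \cite{GKVW}. Put $z=e^{i\phi}$, and let $M(z)$ be the companion matrix of $y^d+\sum_jz^ja_jy^{d-j}$. Its entries are polynomials in $z$. On the unit circle, $MS=zS\operatorname{diag}(u)$, where $S$ is the Vandermonde matrix with entries $S_{kj}=(zu_j)^{k-1}$. The matrix $SS^*$ is positive definite, and by Newton's identities its entries are trigonometric polynomials. The matrix Fej\'er--Riesz theorem \cite{Rosenblum} says that any such matrix equals $TT^*$ on the circle, for a matrix polynomial $T(z)$ that is invertible on the closed unit disc. Then $T^{-1}S$ is unitary, so $H=z^{-1}T^{-1}MT$ is Hermitian with eigenvalues $u_j$. As $zH$ is holomorphic on the disc, $H$ has no frequencies below $-1$. Being Hermitian, it has none above $1$.

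Now let $v=u-\kappa\tau$, whose coordinates are nondecreasing. Let $V(\phi)$ be obtained from $H(\phi)$ by replacing each eigenvalue $u_j$ with $v_j$. Recall Ky Fan's inequality: the trace of a product of two Hermitian matrices is at most the inner product of their ordered spectra. It shows that
$$
\psi\longmapsto\langle v(\phi),u(\psi)\rangle-\tr\big(V(\phi)H(\psi)\big)
$$
is nonnegative. This function vanishes at $\psi=\phi$, so its second derivative there is nonnegative. Also $-H''(\phi)=\frac12\big(H(\phi)-H(\phi+\pi)\big)$, and the ordered spectrum of $-H(\phi+\pi)$ is $\hat v+\kappa\tau$, where $\hat v_j(\phi)=-v_{d+1-j}(\phi+\pi)$. A second use of Fan's inequality gives
$$
-\langle v,u''\rangle\leq-\tr(VH'')\leq\tfrac12\langle v,u\rangle+\tfrac12\langle v,\hat v+\kappa\tau\rangle .
$$
By Cauchy--Schwarz, $\avg\langle v,\hat v\rangle\leq\avg|v|^2$. Averaging and integrating by parts, we obtain $\avg|u'|^2\leq\avg\langle v,u\rangle$. This is \eqref{wirt}.
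\end{proof}

Next we show that a small deficit forces the sheets to be real and separated. Call a sequence of pairs $(\theta,P)$ \emph{efficient} if $\theta\to0$, $P$ stays in a bounded subset of $\cP$, and $D(P)=O(\theta\delta^2)$. In particular $D(P)\leq\theta^{3+o(1)}$. We suppress the index of the sequence.

\begin{lem}\label{steep}
Along an efficient sequence, let $\sigma,\phi_0,y_0,h,r$ be varying real parameters, with $y_0$ bounded and $\delta\leq r\leq h\leq1$. Suppose that
$$
\sigma P(\phi_0+hs,\ y_0+rt)\to G(s,t)
$$
locally uniformly on $\C^2$. Let $s_0\in\R$ be such that $G(s_0,\cdot)\not\equiv0$. Then the zeros of $G(s_0,\cdot)$ are real. If $r=\delta$, they are simple and at least $1$ apart. If also $h=1$, they are at least $2$ apart.
\end{lem}

\begin{proof}
Fix $b>0$ and a small $\alpha>0$. For real $s$ with $|s-s_0|\leq\alpha$ and for $W\in[b\sqrt L,b\sqrt L+1]$, put $\psi=\phi_0+hs$, and define $w$ by $y_w(\psi)=y_0$ and $y_w'(\psi)=W$. The map $(s,W)\mapsto w$ is injective with Jacobian $hW$, and $|w|^2=y_0^2+W^2$. Its image therefore has Gaussian measure at least $h\theta^{b^2/2+o(1)}$. For bounded complex $t$,
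$$
y_w(\psi+rt/W)=y_0\cos(rt/W)+W\sin(rt/W)=y_0+r(t+o(1)).
$$
Since $r\leq h$, it follows that
$$
\sigma Q_w(\psi+rt/W)=G(s,t)+o(1),
$$
uniformly in $s$, $W$ and bounded $t$.

Suppose that $G(s_0,\cdot)$ has a non-real zero. If $\alpha$ is small, then by Rouch\'e's theorem each of these $Q_w$ eventually has one too. Suppose instead that $r=\delta$ and that $G(s_0,\cdot)$ has two zeros at distance less than $b$. Then each $Q_w$ eventually has two zeros at distance at most $\lambda b\delta/W\leq\lambda\theta$, for a fixed $\lambda<1$. In both cases \eqref{bad} gives
$$
D(P)\geq h\,\theta^{1+b^2/2+o(1)}.
$$
This contradicts efficiency when $b=1$, because $h\geq\delta$. It also does so when $h=1$ and $b<2$.
\end{proof}

The proof of the next lemma is a rescaling argument in the spirit of Bronshtein's theorem on the roots of hyperbolic polynomials \cite{Bronshtein}.

\begin{lem}\label{separate}
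Far enough along an efficient sequence, the roots of $P(\phi,\cdot)$ are real, with gaps at least $\delta/2$, for every $\phi$.
\end{lem}

\begin{proof}
Suppose not. Along a subsequence we can choose $\phi_0\in[0,2\pi]$ and two roots $y_0\pm z$ of $P(\phi_0,\cdot)$, where $y_0$ is real and bounded, and $z$ is either nonzero and purely imaginary, or real with $|z|<\delta/4$.

By a \emph{frame} we mean a further subsequence, together with parameters $r\in[\delta,1]$ and $\sigma>0$, such that $z/r$ is bounded and
$$
F(s,t):=\sigma P(\phi_0+rs,\ y_0+rt)\to G(s,t)
$$
locally uniformly on $\C^2$, with $G(0,\cdot)\not\equiv0$. By compactness there is a frame with $r=\sigma=1$.

In every frame, $r/\delta\to\infty$. Otherwise we could pass to a subsequence and rescale so that $r=\delta$ and $z/\delta$ converges. Then $G(0,\cdot)$ would have a non-real zero, or two zeros at distance at most $1/2$, contrary to Lemma \ref{steep}. It follows that $z/r\to0$ in every frame. This is clear for real $z$. For imaginary $z$ it holds because every limit point of $z/r$ is a zero of $G(0,\cdot)$, and hence is real. So $G(0,\cdot)$ vanishes at $0$ to some order $m\geq2$.

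In every frame, all partial derivatives of $G$ of order less than $m$ vanish at the origin. Indeed, by Weierstrass preparation, $G$ is locally a unit times $t^m+b_1(s)t^{m-1}+\dots+b_m(s)$, with $b_j(0)=0$. For small real $s$ the roots are real, by Lemma \ref{steep}. The sum of their squares, $b_1^2-2b_2$, is then nonnegative and vanishes at $0$, so it is $O(s^2)$. The roots are thus $O(|s|)$, and $b_j=O(|s|^j)$, as required.

Now take a frame with $m$ as small as possible, and put
$$
\lambda=\max\Big\{\frac\delta r,\ \max_{|\beta|<m}|\partial^\beta F(0,0)|^{1/(m-|\beta|)}\Big\}.
$$
Then $\lambda\to0$. In the Taylor series of $\lambda^{-m}F(\lambda s,\lambda t)$, the coefficients of order less than $m$ are bounded, those of order $m$ converge, and the remainder tends to $0$ locally uniformly. Along a subsequence, this function therefore converges to a polynomial $G_1$ of degree $m$ in which $t^m$ has a nonzero coefficient. By Hurwitz's theorem, the $m$ zeros of $G_1(0,\cdot)$ account for all $m$ zeros of $F(0,\cdot)$ that tend to $0$. Hence $z/(\lambda r)$ is bounded, and we have a new frame with scale $\lambda r$.

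In particular $\lambda r/\delta\to\infty$, so the maximum defining $\lambda$ is eventually attained by a derivative. Then $G_1$ has a nonzero derivative of order less than $m$ at the origin. By what we proved for all frames, $G_1(0,\cdot)$ vanishes to order less than $m$. This contradicts the choice of $m$.
\end{proof}

For $P\in\cP$, write $\widetilde P(\phi,y)=\delta^{-d}P(\phi,\delta y)$, which also lies in $\cP$.

\begin{cor}\label{compact}
Along an efficient sequence, $\widetilde P$ is bounded. If in addition $D(P)\leq\Delta^*+o(\theta\delta^2)$, then $\widetilde P\to\prod_j(y-\tau_j)$.
\end{cor}

\begin{proof}
By Lemma \ref{separate} we may apply Lemma \ref{area} with $\kappa=\delta/4$. Since $R$ is bounded, this gives $\mu=O(\delta)$ and $\avg(u_d-u_1)=O(\delta)$. Hence $\avg|u|=O(\delta)$. Now $|u|^2=a_1^2-2a_2$ is a trigonometric polynomial of degree at most $2$. By compactness and homogeneity, all such polynomials $q$ satisfy $\max|q|^{1/2}\leq C\avg|q|^{1/2}$. So $R=O(\delta)$, and $\widetilde P$ is bounded.

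Pass to any subsequence along which $\widetilde P$ converges. By Lemma \ref{steep}, with $h=1$, $r=\delta$ and $\phi_0=y_0=0$, the limit has real roots $\tilde u(\phi)$ with gaps at least $2$. Let $\tilde\mu$ be their mean. Lemma \ref{area} now applies with $\kappa=(1-o(1))\delta$, and gives
$$
D(P)\geq\frac{\theta\delta^2}{2\pi}\big(d\tilde\mu^2+\avg\langle\tau,\tilde u\rangle-o(1)\big).
$$
We have $\langle\tau,\tilde u\rangle\geq|\tau|^2$, with equality only when all gaps equal $2$. By Lemma \ref{onedim}, the additional hypothesis forces $\tilde u\equiv\tau$.
\end{proof}

We can now solve the problem on the cylinder exactly. Let $P^*=\prod_j(y-t_j^*)$.

\begin{lem}\label{exact}
For each bounded set $\cK\subset\cP$ there is a $c>0$ such that, for all small $\theta$ and all $P\in\cK$,
$$
D(P)-\Delta^*\geq c\,\theta\delta^2\min\big(1,\|\widetilde P-\widetilde{P^*}\|^2\big).
$$
\end{lem}

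\begin{proof}
Fix a small $\eta\leq1/10$, to be chosen in terms of $d$. By Corollary \ref{compact}, the claim holds for those $P\in\cK$ whose $\widetilde P$ lies outside any fixed neighborhood of $\prod_j(y-\tau_j)$. So we may assume that $P$ has real roots $u(\phi)\in U_\eta$. Put $v=u-t^*$.

Let $f_\phi(y)=\sgn P(\phi,y)$ and $g_\phi=f_\phi-f_{\phi+\theta}$. The pair $(y_w(\phi),y_w(\phi+\theta))$ has the law of the pair $(\xi,\xi')$ in Lemma \ref{onedim}. Polarizing the symmetric form $\E f(\xi)g(\xi')$ gives
$$
D(P)=\avg\Delta(u(\phi))-\tfrac14\avg\E\big[g_\phi(\xi)g_\phi(\xi')\big].
$$
The density of $(\xi,\xi')$ is at most $C/\theta$, and $\int|g_\phi(y)|\,dy\leq C\theta\max|u'|$. Hence
\begin{equation}\label{slice}
D(P)\geq\avg\Delta(u(\phi))-C\theta\max|u'|^2 .
\end{equation}

On $\tau+[-1/5,1/5]^d$, the map from roots to coefficients is Lipschitz, and its differential has a bounded inverse. The first fact gives
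$$
\delta^2\|\widetilde P-\widetilde{P^*}\|^2\leq C\avg|v|^2.
$$
Apply both facts to $P^\circ(\phi,y)=P(\phi,y+\mu)$, whose roots $u-\mu\mathbf1$ have derivative $u'$. Since $P^*$ does not depend on $\phi$, and differentiation is bounded on trigonometric polynomials of degree at most $d$, we get
$$
\max|u'|^2\leq C\delta^2\|\widetilde{P^\circ}-\widetilde{P^*}\|^2\leq C\avg|v-\mu\mathbf1|^2\leq C\avg\sum_{j<d}(v_{j+1}-v_j)^2 .
$$
The last step holds because the coordinates of $v-\mu\mathbf1$ sum to $0$. None of these constants depends on $\eta$. For small enough $\eta$, the gap term in \eqref{growth} therefore absorbs the error in \eqref{slice}. This leaves $D(P)-\Delta^*\geq c\theta\avg|v|^2$, which proves the lemma.
\end{proof}

\subsection{Arbitrary Dimension}

\begin{proof}[Proof of Theorem \ref{nsthm}]
Take $t^*$ from Lemma \ref{onedim}. The asymptotic formulas follow from that lemma, since $\theta=\sqrt{2\epsilon}\,(1+O(\epsilon))$ and $\delta^2\sim\epsilon\log(1/\epsilon)$.

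Consider any sequence with $\theta\to0$ of polynomials $p$, in any dimensions, with $\|p\|_2=1$ and $D(p)\leq\Delta^*$. It suffices to show that $p$ is eventually a scalar multiple of $\prod_j(\langle e,x\rangle-t_j^*)$ for a unit vector $e$.

By \eqref{deficit} and \eqref{crofton}, $\Gamma(p)\to d/\sqrt{2\pi}$. Theorem \ref{sathm} gives products $q$ of $d$ linear forms with $\|p-q\|_2\to0$. Each $q$ is homogeneous and depends on at most $d$ coordinates after a rotation, so $|q(e_0)|\geq c$ for some unit vector $e_0$. Let $p_d$ be the homogeneous part of $p$ of degree $d$. Then
$$
p_d(e_0)=\frac1{d!}\E\big[p(X)\mathrm{He}_d(\langle e_0,X\rangle)\big],
$$
where $\mathrm{He}_d$ is the monic Hermite polynomial. The same formula holds for $q$, so eventually $|p_d(e_0)|\geq c/2$.

Choose $e$ to maximize $|p_d|$ on the unit sphere, and write $x=ye+x'$ with $x'\perp e$. Then
$$
p(x)=p_d(e)\Big(y^d+\sum_{j=1}^dA_j(x')y^{d-j}\Big),
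$$
where $\deg A_j\leq j$ and $\|A_j\|_2=O(1)$. Moreover $A_1$ is constant, because $\nabla p_d(e)$ is parallel to $e$. Let $X',Y'$ be the components of $X,Y$ orthogonal to $e$. Setting $a_j(\phi)=A_j(X'\cos\phi+Y'\sin\phi)$ defines a random $P\in\cP$, with $\E\|P\|^2=O(1)$. Conditioning on $X'$ and $Y'$ in \eqref{crofton} gives
$$
\E D(P)=D(p)\leq\Delta^*.
$$

Let $Z=\|\widetilde P-\widetilde{P^*}\|$. We claim that $\E Z^2$ is bounded. By \eqref{pz}, we have $Z^2\geq\frac12\E Z^2$ with probability at least $c_0=9^{-d}/4$. By Markov's inequality, for a suitable $C$ each of the bounds $\|P\|\leq C$ and $D(P)\leq C\theta\delta^2$ fails with probability at most $c_0/3$. For each term of the sequence, choose an outcome for which all three inequalities hold. These outcomes form an efficient sequence, so the claim follows from Corollary \ref{compact}. Using \eqref{pz} again, we obtain
$$
\E\min(1,Z^2)\geq c\E Z^2 .
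$$

Finally, let $\cK=\{P:\|P-y^d\|\leq1\}$. Outside $\cK$ we have $Z\geq c/\delta$, and so $\Pr(P\notin\cK)\leq C\delta^2\E Z^2$. Use Lemma \ref{exact} when $P\in\cK$, and $D(P)\geq0$ otherwise. This gives
\begin{align*}
0\geq\E D(P)-\Delta^*&\geq\theta\delta^2\big(c\E\min(1,Z^2)-C\Pr(P\notin\cK)\big)\\
&\geq\theta\delta^2(c-C\delta^2)\E Z^2 .
\end{align*}
For small $\theta$ we conclude that $Z=0$ almost surely. Then each $A_j$ is constant, and $p=p_d(e)\prod_j(y-t_j^*)$.
\end{proof}

\section{Proof of the Surface Area Theorem}

Compactness theorems for Gaussian polynomials offer a general route to qualitative stability results (see \cite{Jones}). Here we argue directly, by restricting to a random sphere of fixed dimension.

Call a real trigonometric polynomial of degree at most $m$ \emph{$m$-full} if it is zero or has $2m$ real zeros in a period. By Hurwitz's theorem, the $m$-full polynomials form a closed set.

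\begin{lem}\label{sphere}
Let $k\geq3$, and let $q$ be a polynomial on $\R^k$ of degree at most $m$ whose restriction to every great circle of $S^{k-1}$ is $m$-full. Then $q$ agrees on $S^{k-1}$ with a constant times a product of $m$ homogeneous linear forms.
\end{lem}

\begin{proof}
We use induction on $m$. We may assume that $m\geq1$ and that $q$ does not vanish on the whole sphere. The zero set of $q$ on the sphere is semialgebraic and meets every great circle. Almost every great circle misses any given submanifold of codimension at least $2$. So the zero set contains a connected piece $\Sigma$ of a real analytic hypersurface. Locally $\Sigma=\{g=0\}$ with $dg\neq0$, and $q$ is an analytic multiple of $g$.

Suppose that the second fundamental form of $\Sigma$ is nonzero at some point. Then $g$ has a zero of order exactly $2$ on some tangent great circle. A small normal displacement of this circle, to the appropriate side, turns the double zero into two non-real zeros. These persist on all nearby circles, and they are also zeros of $q$. Fullness then forces $q$ to vanish on all of those circles, and hence on the sphere. This is a contradiction.

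So $\Sigma$ lies in a hyperplane through the origin, say $x_1=0$. By analyticity $q(0,x')$ vanishes on all of $S^{k-2}$, so it is divisible by $|x'|^2-1$. The latter equals $-x_1^2$ on $S^{k-1}$. Thus $q=x_1q_1$ on the sphere, with $\deg q_1\leq m-1$. The polynomial $q_1$ is $(m-1)$-full on the great circles not contained in $x_1=0$, and by closedness on all great circles. The induction hypothesis applies to it.
\end{proof}

\begin{proof}[Proof of Theorem \ref{sathm}]
Consider a sequence of polynomials $p$, in any dimensions, with $\|p\|_2=1$ and $\Gamma(p)\to d/\sqrt{2\pi}$. We may assume that each has at least $d$ variables. For the stability statement it suffices to show that, after rotations, a subsequence converges in $L^2$ to a product of $d$ homogeneous linear forms. By \eqref{crofton}, $p(X_\phi)$ is $d$-full with probability tending to $1$.

Let $k=2d+2$, let $X^1,\dots,X^k$ be independent standard Gaussian vectors, and put
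$$
q(u)=p(u_1X^1+\dots+u_kX^k),\qquad u\in S^{k-1}.
$$
These random functions lie in a fixed finite-dimensional space, and $\E q(u)^2=1$ for every $u$. So a subsequence converges in law. The restriction of $q$ to a fixed great circle has the law of $p(X_\phi)$. By closedness, the limit is almost surely $d$-full on a countable dense set of great circles, and therefore on all of them. By Lemma \ref{sphere}, it is almost surely a constant times a product of $d$ linear forms.

Let $e_1,\dots,e_k$ be the standard basis of $\R^k$. Consider the matrix of tangential derivatives
$$
M_{ij}=\partial_{e_{d+1+j}}q(e_i)=\langle\nabla p(X^i),X^{d+1+j}\rangle,\qquad 1\leq i,j\leq d+1 .
$$
For a product of $d$ linear forms, this matrix has rank at most $d$. So $\det M\to0$ in probability, and by \eqref{pz} also in $L^2$. Let $\lambda_1\geq\lambda_2\geq\cdots$ be the eigenvalues of $\E[\nabla p\,\nabla p^{T}]$, and rotate so that this matrix is diagonal. The Cauchy--Binet formula gives
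$$
\E(\det M)^2=(d+1)!\sum_{j_1,\dots,j_{d+1}\text{ distinct}}\lambda_{j_1}\cdots\lambda_{j_{d+1}}\geq\Big(\sum_{j>d}\lambda_j\Big)^{d+1}.
$$
By the Gaussian Poincar\'e inequality in the variables $x_j$ with $j>d$,
$$
\big\|p-\E[p\mid x_1,\dots,x_d]\big\|_2^2\leq\sum_{j>d}\lambda_j\to0 .
$$
A further subsequence therefore converges in $L^2$ to a polynomial $p_\infty(x_1,\dots,x_d)$ of norm $1$.

By closedness, $p_\infty(a\cos\phi+b\sin\phi)$ is $d$-full for almost all $a,b\in\R^d$, and hence for all of them. Regard $p_\infty$ as a function on $S^{k-1}$. By Lemma \ref{sphere} it equals a product $\ell_1\cdots\ell_d$ there. Its zero set is invariant under the connected group of rotations of the last $k-d$ coordinates. This group must then preserve each hyperplane $\ell_j=0$, so each $\ell_j$ involves only $x_1,\dots,x_d$. Thus $p_\infty=\ell_1\cdots\ell_d$ on the unit ball of $\R^d$, and hence everywhere.

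If $\Gamma(p)=d/\sqrt{2\pi}$, apply this to the constant sequence. Since the orthogonal group is compact, $p$ is itself a product of $d$ homogeneous linear forms. For such a product, $p(X_\phi)$ almost surely has $2d$ sign changes if no two factors are proportional, and has fewer otherwise. By \eqref{crofton}, this proves the first statement.
\end{proof}

\section{Conclusion}

For polynomials of a fixed degree, the two extremal problems have different solutions. Surface area is maximized by hyperplanes through the origin. Noise sensitivity at a small positive rate is maximized by parallel hyperplanes, which give up a little area in order to make double crossings rare.

Our proofs use compactness, and give no explicit value for $\epsilon_d$, or for $\kappa$ in Theorem \ref{sathm}. We do not know whether $\epsilon_d$ can be taken of order $1/d^2$, or whether a function of one variable is optimal at every noise rate. The difficulty is that once $d\theta$ is not small, a nearly optimal polynomial need not have $2d$ sign changes on most ellipses. Both the choice of the direction $e$ and the separation of the sheets rely on that property.

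\begin{thebibliography}{99}

\bibitem{Borell} C. Borell, Geometric bounds on the Ornstein--Uhlenbeck velocity process, \emph{Z. Wahrsch. Verw. Gebiete} 70 (1985).

\bibitem{Bronshtein} M. D. Bronshtein, Smoothness of roots of polynomials depending on parameters, \emph{Siberian Math. J.} 20 (1979).

\bibitem{Chapman} B. Chapman, The Gotsman--Linial conjecture is false, \emph{Proc. SODA} (2018).

\bibitem{GL} C. Gotsman and N. Linial, Spectral properties of threshold functions, \emph{Combinatorica} 14 (1994).

\bibitem{GKVW} A. Grinshpan, D. S. Kaliuzhnyi-Verbovetskyi, V. Vinnikov and H. J. Woerdeman, Stable and real-zero polynomials in two variables, arXiv:1306.6655.

\bibitem{Hanselka} C. Hanselka, Characteristic polynomials of symmetric matrices over the univariate polynomial ring, arXiv:1610.06634.

\bibitem{Jones} C. Jones, Regularity lemma for Gaussian polynomials, arXiv:2610.16180.

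\bibitem{Kane} D. M. Kane, The Gaussian surface area and noise sensitivity of degree-$d$ polynomials, arXiv:0912.2709.

\bibitem{KMW} H. W. Kim, C. Maldonado and J. Wellens, On graphs and the Gotsman--Linial conjecture for $d=2$, arXiv:1709.06650.

\bibitem{KOS} A. Klivans, R. O'Donnell and R. Servedio, Learning geometric concepts via Gaussian surface area, \emph{Proc. FOCS} (2008).

\bibitem{MN} E. Mossel and J. Neeman, Robust optimality of Gaussian noise stability, arXiv:1210.4126.

\bibitem{OD} R. O'Donnell, \emph{Analysis of Boolean Functions}, Cambridge University Press, 2014.

\bibitem{OpenAI} OpenAI, Average sensitivity of polynomial threshold functions, preprint, github.com/openai/math, 2026.

\bibitem{PSW} L. Pesenti, L. Slot and M. Wiedmer, Agnostic learning in (almost) optimal time via Gaussian surface area, arXiv:2603.06027.

\bibitem{Rosenblum} M. Rosenblum, Vectorial Toeplitz operators and the Fej\'er--Riesz theorem, \emph{J. Math. Anal. Appl.} 23 (1968).

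\end{thebibliography}

\end{document}
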